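\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\PR}[1]{\mathbf{P}\left\{#1\right\}}
\newcommand{\EXP}[1]{\mathbf{E}\left\{#1\right\}}
\newcommand{\e}{\mathrm{e}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\begin{document}

\title{Signature coding for OR channel\\with unknown echoes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study asynchronous signature coding when the Boolean sum of the
code words reaches the receiver in at most $L$ superimposed copies.
The delays of the copies are common to the users, smaller than the
code length, and unknown at both ends. At most $M$ out of $T$ users
send one code word each, and decoding may fail for a fixed fraction
$0<\delta<1$ of the active sets. We prove that if first $T\to\infty$
and then $L\to\infty$, the minimum code length is
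$(1+o(1))\,ML\log T/(\kappa\log L)$, where
$\kappa=\max_{x\ge0}x(2\e^{-x}-\e^{-2x})\approx0.614$. For $M=1$ the
same holds with zero error.
\end{abstract}

\section{Introduction}

In the OR channel of Cohen, Heller and Viterbi \cite{CHV} the receiver
learns in each time slot only whether some pulse is present. In
signature coding each of $T$ users owns one code word, at most $M$ of
them transmit, and the receiver has to name the active users. Without
frame synchronism it also has to find where their code words begin.

The zero false drop codes of Kautz and Singleton \cite{KS} solve the
synchronous problem, and Dyachkov and Rykov \cite{DR} showed that
length $O(M^2\log T)$ is enough. Gy\H ori \cite{Gyori} obtained the
same asymptotic upper bound for asynchronous access. The main step
there is to show that \emph{one} shifted copy of a code word is no
more likely to help in covering it than an independent code word is.

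Here we ask what happens if every code word is superimposed with
\emph{many} shifted copies of itself. This occurs in on/off keying
when reflections in front of the threshold detector repeat each pulse
at unknown delays.

Put $[n]=\{0,\dots,n-1\}$. We identify a binary sequence with the set
of positions of its 1's, called pulses, so the code words are sets
$X_1,\dots,X_T\subseteq[n]$. Suppose that the users $i_1<\dots<i_m$,
$m\le M$, transmit once each, starting in the slots
$s_1,\dots,s_m\in[n]$. The output is the sumset
\[
Y=V+D,\qquad\text{where}\quad V=\bigcup_{k=1}^m(X_{i_k}+s_k),
\]
and the \emph{echo pattern} $D$ is any set with $0\in D\subseteq[n]$
and $|D|\le L$. The decoder sees only $Y$.

\begin{definition}
For a given code and decoder, a set of active users is good if the
decoder returns exactly these users and their starting slots, for all
starting slots and all echo patterns. For $0\le\delta<1$, let
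$n_\delta(T,M,L)$ be the minimum length for which there are a code and
a decoder with at least $(1-\delta)\binom Tm$ good sets of size $m$,
for every $m\le M$.
\end{definition}

Thus the delays may be chosen by an adversary who knows the
transmitted code words. Logarithms are to base 2, and
\[
\kappa=\max_{x\ge0}\,x\left(2\e^{-x}-\e^{-2x}\right)\approx0.614.
\]
The maximum is attained at $\lambda\approx1.212$. We prove in Theorems
\ref{thm:upper} and \ref{thm:lower} that for $0<\delta<1$
\begin{equation}
n_\delta(T,M,L)=(1+o(1))\,\frac{ML}{\kappa\log L}\,\log T,
\label{eq:main}
\end{equation}
if first $T\to\infty$ and then $L\to\infty$. The second limit is
uniform in $M$ and $\delta$. For $M=1$ we may also take $\delta=0$. In
combinatorial terms, the largest family of sets $X\subseteq[n]$ in
which $X$ can always be recovered from $X+D$, with $D$ an unknown echo
pattern, has $L^{(\kappa+o(1))n/L}$ members, if first $n\to\infty$ and
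then $L\to\infty$.

The error criterion is that of weakly separating designs, for which
Malyutov \cite{Mal} found the length $(1+o(1))M\log T$ in the
synchronous case without echoes (see also Dyachkov et al.\
\cite{DVPS}). So (\ref{eq:main}) says that echoes cost a factor
$L/(\kappa\log L)$. The closest model known to us is that of De Marco
and Kowalski \cite{DK}, whose zero error codes of length
$O(M^2\log T)$ tolerate arbitrary cyclic shifts together with the
spreading of each interfering pulse over three consecutive slots.
Zhou, Kochman and Wornell \cite{ZKW} studied on/off keying in which
pulses leak into neighbouring slots according to a known law. For
compound finite state channels, Lapidoth and Telatar \cite{LT} gave a
multi-letter capacity formula. We do not know of earlier bounds for
the OR channel with an arbitrary unknown echo pattern.

\section{Detection by covering}

The sliding window detector of \cite{Gyori} declares user $j$ active
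whenever the output covers a shift of its code word, that is, whenever
$X_j+s\subseteq Y$ for some $s\in[n]$. For comparison with
(\ref{eq:main}), we first show that this rule cannot gain the factor
$\log L$. No rule can gain it if $M\ge3$ and no error is allowed.

We write $a\lesssim b$ or $b\gtrsim a$ if $\limsup a/b\le1$ as
$T\to\infty$, with all other parameters fixed.

\begin{theorem}\label{thm:cover}
Let $M$, $L$ and $0\le\delta<1$ be fixed. If identification is done by
covering, then the code length must satisfy
\[
n\gtrsim\tfrac12ML\log T.
\]
If $M\ge3$, then $n_0(T,M,L)\gtrsim\frac13L\log T$, with no
restriction on the decoder.
\end{theorem}

\begin{proof}
Necessarily $n\to\infty$, so we may take $D=[L]$. Cut $[n]$ into
$\lceil n/b\rceil$ intervals of length at most $b$. The \emph{trace}
of a set is the collection of the intervals that it meets.

For the first claim let $b=\lceil L/2\rceil$, and let all users start
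in slot 0. Suppose that two different good sets of size $M$ have
Boolean sums $V$ and $V'$ with the same trace. Each pulse of $V'$ is
within distance $b-1$ of a pulse of $V$, and $2b-2\le L-1$, so
$V'+b-1\subseteq V+D$. Then all users of the second set are declared
active when the first set transmits, a contradiction. Hence
$(1-\delta)\binom TM\le2^{\lceil n/b\rceil}$.

For the second claim let $b=\lfloor L/3\rfloor+1$, and suppose that
the code words $X,X',X''$ of three users have the same trace. For
$x\in X$ choose $x'\in X'$ and $x''\in X''$ in the interval of $x$.
Then
\[
x'\le x+b-1\le x''+2b-2\le x'+L.
\]
Therefore $X+b-1+D\subseteq(X'+D)\cup(X''+2b-2+D)$, and the output
does not show whether the first user is active. Hence
$T\le2\cdot2^{\lceil n/b\rceil}$.
\end{proof}

\section{Detection by prediction}

In Theorems \ref{thm:upper} and \ref{thm:lower}, $L_0$ and the
constants in $O(\cdot)$ are absolute.

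\begin{theorem}\label{thm:upper}
If $L\ge L_0$, $M\ge1$ and $0<\delta<1$ are fixed and $T\to\infty$,
then
\[
n_\delta(T,M,L)\lesssim
\left(1+O\!\left(\frac{\log\log L}{\log L}\right)\right)
\frac{ML}{\kappa\log L}\,\log T.
\]
For $M=1$ this holds with $\delta=0$, too.
\end{theorem}

For $D=[L]$ the information is carried by the ends of the runs of 1's
in the output. For a general pattern there need be no long runs. We
use in place of their ends the slots in which an optimal predictor of
the output makes a mistake. It is well known that small entropy
implies few prediction errors \cite{FM}. What we have to show is that
these few errors locate almost every pulse whose first or last copy
arrives alone.

Let the bits of all code words be independent, each equal to 1 with
probability $p$, where
\[
q=\frac\lambda L,\qquad p=\frac qM,\qquad \beta=3h(q),\qquad
\theta=1-\left(1-(1-q)^L\right)^2,\qquad \theta'=\theta-9\beta,
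\]
and $h$ is the binary entropy function. We have $\beta=O(L^{-1}\log L)$
and $\theta=\kappa/\lambda+O(1/L)$, so we may assume that
$q\le\frac12$ and $\theta'>2\e\beta$.

A \emph{configuration} is a tuple $\sigma=(m,s_1,\dots,s_m,D)$ with
$1\le m\le M$. There are at most $Mn^{M+L}$ of them. Let $P_\sigma$ be
the distribution of the output $Y\in\{0,1\}^{3n}$ when $m$ random code
words are sent in configuration $\sigma$.

The \emph{forward predictor} of $\sigma$ reads a sequence $y$ from
left to right. In slot $t$ it guesses the value that is more probable
under $P_\sigma$, given $y_0,\dots,y_{t-1}$. It guesses 0 in case of a
tie, or if the condition has probability 0. Let $S^+_\sigma(y)$ be the
set of slots in which it errs. The \emph{backward predictor} reads
from right to left, and defines $S^-_\sigma(y)$ in the same way. With
$\Delta=\max D$, put
\[
S_\sigma(y)=S^+_\sigma(y)\cup\left(S^-_\sigma(y)-\Delta\right).
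\]

The decoder tries all configurations, much as polynomially many
decoders are merged in universal decoding \cite{FL}. If $Y$ is empty,
it reports nobody. Otherwise it works in two steps.
\begin{itemize}
\item \emph{Identification.} User $j$ is declared active if there are
a configuration $\sigma$ and a slot $s\in[n]$ such that
\[
|S_\sigma(Y)|\le2\beta n\quad\text{and}\quad
|(X_j+s)\cap S_\sigma(Y)|\ge\theta'np.
\]
\item \emph{Synchronization.} For each declared user $j$, it reports
the least $s\in[n]$ with $X_j+s\subseteq Y$, or 0 if there is none.
\end{itemize}

In the next three lemmas the active users are numbered $1,\dots,m$,
and $\sigma$ is the true configuration. An event is \emph{negligible}
if for large $n$ its probability is at most $\e^{-cn}$, where $c>0$
depends only on $M$ and $L$.

\begin{lemma}\label{lem:few}
Apart from a negligible event, each of the sets $V$, $S^+_\sigma(Y)$
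and $S^-_\sigma(Y)$ has at most $\beta n$ elements.
\end{lemma}

\begin{proof}
The total weight of the active code words is binomial with mean at
most $qn$. By the Chernoff bound the event $|V|>2qn$ is negligible,
and $2q\le\beta$. There are at most $2^{2nh(q)}$ sets $V\subseteq[2n]$
with $|V|\le2qn$, and they produce at most this many outputs. At each
error of a predictor the actual symbol has conditional probability at
most $\frac12$, so $P_\sigma(y)\le2^{-|S^\pm_\sigma(y)|}$. Thus, for
either sign,
\[
\PR{|V|\le2qn,\ |S^\pm_\sigma(Y)|>\beta n}
\le2^{2nh(q)-\beta n}=2^{-nh(q)}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:hit}
Apart from a negligible event, every active user $k$ satisfies
\[
|(X_k+s_k)\cap S_\sigma(Y)|\ge\theta'np.
\]
\end{lemma}

\begin{proof}
We say that bit $x$ of user $l$ is sent in slot $x+s_l$. The variable
$V_t$ is the Boolean sum of the bits sent in slot $t$, so the $V_t$
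are independent and $\PR{V_t=1}\le q$. Call a slot $t\in[2n]$
\begin{align*}
&\text{\emph{left free}, if $V_{t-d}=0$ for all
$d\in D\setminus\{0\}$,}\\
&\text{\emph{right free}, if $V_{t+\Delta-d}=0$ for all
$d\in D\setminus\{\Delta\}$.}
\end{align*}
In the first case $Y_t=V_t$, and in the second case
$Y_{t+\Delta}=V_t$.

The events that $t$ is left free, that $t\in X_k+s_k$, and that $t$ is
right free depend on the bits sent before, in, and after slot $t$,
respectively. They are therefore independent, and the first and the
third have probability at least $(1-q)^L$. Let $Z$ be the number of
elements of $X_k+s_k$ that are free on at least one side. Then
$\EXP{Z}\ge\theta np$. Moreover, $Z$ is a function of $mn$ independent
bits, and changing one bit changes $Z$ by at most $2L$. The bounded
differences inequality \cite{McD} gives
\begin{equation}
\PR{Z<(\theta-\beta)np}\le
\exp\left(-\frac{2(\beta np)^2}{mn(2L)^2}\right),\label{eq:free}
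\end{equation}
so this event is negligible.

Call $t$ a \emph{trap} if it is left free and the forward predictor
guesses 1 in it. A left free element of $X_k+s_k$ that is not a trap
belongs to $S^+_\sigma(Y)$, since the guess is 0 and the output is 1.
A trap outside $V$ also belongs to $S^+_\sigma(Y)$, since the guess is
1 and the output is 0. Hence, by Lemma \ref{lem:few}, there are at
most $2\beta n$ traps, apart from a negligible event.

Now reveal the bits in the order of the slots in which they are sent.
Whether $t$ is a trap is decided by the bits sent before $t$. Given
these bits, the event $t\in X_k+s_k$ has probability $p$ or 0. So the
number of elements of $X_k+s_k$ among the first
$\lfloor2\beta n\rfloor$ traps is stochastically dominated by a
binomial variable with parameters $\lfloor2\beta n\rfloor$ and $p$.
The event that it exceeds $4\beta np$ is negligible. Consequently,
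apart from a negligible event, all but $4\beta np$ of the left free
elements of $X_k+s_k$ lie in $S^+_\sigma(Y)$.

The backward guess in slot $t+\Delta$, and whether $t$ is right free,
are decided by the bits sent after $t$. So the same argument in
reverse order shows that all but $4\beta np$ of the right free
elements lie in $S^-_\sigma(Y)-\Delta$. Together with (\ref{eq:free})
this leaves at least $(\theta-9\beta)np$ elements in $S_\sigma(Y)$.
\end{proof}

For synchronization we need a version of Lemma 3 of \cite{Gyori} with
several shifts of the same code word. A crude exponent is enough here.

\begin{lemma}\label{lem:sync}
If user $k$ is active and $s\in[n]\setminus(s_k+D)$, then the event
$X_k+s\subseteq Y$ is negligible.
\end{lemma}

\begin{proof}
For $x\in[n]$ let $A_x$ be the event that $x\in X_k$ and
$x+s\notin Y$. The second condition says that at most $ML$ specified
bits are 0. Bit $x$ of user $k$ is not among them, because
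$s\notin s_k+D$. Thus $\PR{A_x}\ge p(1-p)^{ML}$. Each $A_x$ involves
at most $ML+1$ bits, and each bit is involved in at most $L+1$ of
these events. We can therefore choose greedily at least
$n/((ML+1)(L+1))$ of them that involve disjoint sets of bits. They are
independent, and $X_k+s\subseteq Y$ requires that all of them fail.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Fix a nonempty active set and its configuration. By Lemmas
\ref{lem:few}--\ref{lem:sync}, apart from a negligible event, every
active user is identified and correctly synchronized.

The code word of an inactive user $j$ is independent of $Y$. Given
$Y$, a slot $s$, and any configuration $\sigma'$ with
$|S_{\sigma'}(Y)|\le2\beta n$, the variable
$|(X_j+s)\cap S_{\sigma'}(Y)|$ is binomial with mean at most
$2\beta np$. By the Chernoff bound it reaches $\theta'np$ with
probability at most
\[
\left(\frac{2\e\beta}{\theta'}\right)^{\theta'np}=2^{-nR},
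\qquad\text{where}\quad
R=\theta'p\log\frac{\theta'}{2\e\beta}
=\frac{\kappa\log L-O(\log\log L)}{ML}.
\]
Summing over $j$, $s$, $\sigma'$ and the true configuration, we get
\[
\PR{\text{the active set is not good}}\le
Mn^{M+L}\left(\e^{-cn}+TMn^{M+L+1}2^{-nR}\right).
\]
If $n\ge(1+\varepsilon)R^{-1}\log T$ with a fixed $\varepsilon>0$,
this tends to 0 as $T\to\infty$. Then the expected fractions of the
sets of size $1,\dots,M$ that are not good have sum less than $\delta$
for large $T$, and a suitable code exists. Since $\varepsilon$ is
arbitrary, $n_\delta(T,M,L)\lesssim R^{-1}\log T$.

For $M=1$, take a code for $2T$ users with $\delta=\frac12$, and keep
$T$ good users. The resulting code makes no error.
\end{proof}

The order $L/\log L$ does not depend on the assumption that the echo
pattern is common. Define $n^*_\delta(T,M,L)$ like $n_\delta(T,M,L)$,
but let every active user have its own echo pattern $D_k$, so that
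$Y=\bigcup_k(X_{i_k}+s_k+D_k)$. Clearly $n^*_\delta\ge n_\delta$.

\begin{theorem}\label{thm:own}
Let $M$ and $0<\delta<1$ be fixed. For all sufficiently large $L$, as
$T\to\infty$,
\[
n^*_\delta(T,M,L)\lesssim(\e+o(1))\,\frac{ML}{\log L}\,\log T,
\]
where $o(1)$ refers to $L\to\infty$ with $M$ fixed.
\end{theorem}

\begin{proof}
We repeat the proof with the forward predictor only. A configuration
now contains $D_1,\dots,D_m$, and their number is still polynomial in
$n$. Put
\[
p=\frac1{ML},\quad \beta=2Mh(2p),\quad \theta=(1-p)^{ML},\quad
\theta'=\theta-9\beta,\quad S_\sigma=S^+_\sigma.
\]
Apart from a negligible event all active code words have weight at
most $2np$. Then $|V|\le\beta n$, and there are at most
$2^{Mnh(2p)}=2^{\beta n/2}$ possible outputs. This gives Lemma
\ref{lem:few}.

In Lemma \ref{lem:hit}, call $t$ left free if it lies in none of the
sets $X_l+s_l+(D_l\setminus\{0\})$. This event has probability at
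least $\theta$, is decided by the bits sent before $t$, and implies
$Y_t=V_t$. One bit affects it for fewer than $L$ values of $t$. So the
proof applies with $Z$ counting the left free elements only. Lemma
\ref{lem:sync} holds for $s\notin s_k+D_k$ with the same proof.
Finally,
\[
R=\theta'p\log\frac{\theta'}{2\e\beta}
=(\e^{-1}+o(1))\frac{\log L}{ML}.\qedhere
\]
\end{proof}

\section{Equally spaced echoes}

The lower bound uses only the patterns $D_d=\{0,d,\dots,(L-1)d\}$.

\begin{theorem}\label{thm:lower}
If $L\ge L_0$, $M\ge1$ and $0\le\delta<1$ are fixed and $T\to\infty$,
then
\[
n_\delta(T,M,L)\gtrsim\left(1-O\!\left((\log L)^{-1/7}\right)\right)
\frac{ML}{\kappa\log L}\,\log T.
\]
This remains true if all users start in slot 0, only the patterns
$D_d$ occur, and the decoder is told $d$.
\end{theorem}

Counting the outputs of a single pattern does not give this bound. For
$D_1$ the outputs are the sequences whose runs of 1's have length at
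least $L$. By Shannon's formula for constrained sequences \cite{Sh}
their rate is $\log x$, where $x>1$ solves $x^{L-1}(x-1)^2=1$. This is
$(2+o(1))L^{-1}\log L$, and by interleaving the same is true for each
fixed $d$. We therefore choose $d$ depending on the code. For a
suitable $d$, the pulses that carry the information look like
independent pulses of locally constant density along progressions of
difference $d$.

Call a family $\mathcal F$ of subsets of $[n]$ \emph{separable} if,
for every $d\ge1$ with $(L-1)d<n$, the sets $V+D_d$,
$V\in\mathcal F$, are distinct. For a stationary binary process
$\xi=(\xi_t)_{t\in\mathbb Z}$ let $\bar H(\xi)$ be its entropy rate,
and put
\[
\xi^{(d)}_t=\xi_t\vee\xi_{t-d}\vee\dots\vee\xi_{t-(L-1)d}.
\]
We first pass to a stationary process, as in Furstenberg's
correspondence principle \cite{Fur}.

\begin{lemma}\label{lem:limit}
Let $\mathcal F_n$ be separable families such that
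$n^{-1}\log|\mathcal F_n|\to R$ along a sequence $n\to\infty$. Then
there is a stationary binary process $\xi$ with
$\bar H(\xi^{(d)})\ge R$ for all $d\ge1$.
\end{lemma}

\begin{proof}
Let $V$ be uniform on $\mathcal F_n$, extended by 0's to $\mathbb Z$,
and let $\tau$ be independent of $V$ and uniform on $[n]$. By
compactness, the law of $(V_{\tau+t})_{t\in\mathbb Z}$ converges
weakly along a subsequence. A shift by one slot changes this law by at
most $1/n$ in total variation, so the limit $\xi$ is stationary.

Fix $d$ and $N$, and let $Y=V+D_d$. For large $n$ we have
$H(Y)=\log|\mathcal F_n|$. The entropy of a window of $Y$ is at least
the sum of the terms $H(Y_t\mid Y_u,\,u<t)$ over its slots $t$, and
each slot lies in $N$ windows of length $N$. Only a bounded number of
the windows starting outside $[n]$ are not identically 0. Hence
\[
N\log|\mathcal F_n|\le\sum_{t\in\mathbb Z}H(Y_t,\dots,Y_{t+N-1})
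\le nH(Y_\tau,\dots,Y_{\tau+N-1}\mid\tau)+C,
\]
where $C$ does not depend on $n$. Drop the conditioning on $\tau$,
divide by $n$, and pass to the limit. We get
$NR\le H(\xi^{(d)}_0,\dots,\xi^{(d)}_{N-1})$ for every $N$.
\end{proof}

From now on $\xi$ is the coordinate process on $\{0,1\}^{\mathbb Z}$
with a shift invariant law. Let
\[
\mathcal P=\bigcap_{k\ge1}\sigma(\xi_t:t\le-k),\qquad
f_t=\PR{\xi_t=1\mid\mathcal P}.
\]
The shift maps the remote past $\mathcal P$ onto itself, so $(f_t)$ is
stationary. Conditioning on $\mathcal P$ preserves entropy rates and
makes distant coordinates almost independent. These are classical
facts (see Rokhlin and Sinai \cite{RS}), and we include the short
arguments in the form needed.

For a given $d$ define the stationary sequence
\[
u_j=f_{jd}\left(1-(1-v^+_j)(1-v^-_j)\right),\qquad\text{where}\quad
v^+_j=\prod_{i=1}^L(1-f_{(j-i)d}),\quad
v^-_j=\prod_{i=1}^L(1-f_{(j+i)d}).
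\]
In a sequence of independent bits with means $f_{jd}$,
$j\in\mathbb Z$, this is the probability that bit $j$ is a 1 that is
preceded or followed by $L$ consecutive 0's. Any $L$ consecutive
positions contain at most one 1 of each of these two kinds. Therefore
\begin{equation}
u_1+\dots+u_L\le2,\qquad\EXP{u_0}\le2/L.\label{eq:two}
\end{equation}

\begin{lemma}\label{lem:letter}
For fixed $\xi$ and $L$, as $d\to\infty$,
\[
\bar H(\xi^{(d)})\le\EXP{h(u_0)}+\frac4L+o(1).
\]
\end{lemma}

\begin{proof}
Let $W_t=(W^+_t,W^-_t)$, where
\[
W^+_t=\xi_t\prod_{i=1}^L(1-\xi_{t-id}),\qquad
W^-_t=\xi_t\prod_{i=1}^L(1-\xi_{t+id}).
\]
Then $\xi^{(d)}_t-\xi^{(d)}_{t-d}=W^+_t-W^-_{t-Ld}$. So
$\xi^{(d)}_1,\dots,\xi^{(d)}_N$ is determined by $d$ initial values
and by $W_{1-Ld},\dots,W_N$, and $\bar H(\xi^{(d)})\le\bar H(W)$.

With $K=N+2Ld$, the data processing inequality gives
\begin{align*}
I(W_1,\dots,W_N;\mathcal P)
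&\le I\left(\xi_{1-Ld},\dots,\xi_{N+Ld};\,(\xi_t)_{t\le-Ld}\right)\\
&=H(\xi_1,\dots,\xi_K)-K\bar H(\xi),
\end{align*}
which is $o(N)$ as $N\to\infty$. Also
$H(W_1,\dots,W_N\mid\mathcal P)\le NH(W_0\mid\mathcal P)$. Writing
$\pi=\PR{W_0\ne(0,0)\mid\mathcal P}$, we obtain
\begin{equation}
\bar H(\xi^{(d)})\le H(W_0\mid\mathcal P)\le\EXP{h(\pi)+\pi\log3}.
\label{eq:pi}
\end{equation}

It remains to compare $\pi$ with $u_0$. By the reverse martingale
convergence theorem,
\[
\rho_d=\EXP{\left|\PR{\xi_0=1\mid(\xi_t)_{t\le-d}}-f_0\right|}\to0
\qquad(d\to\infty).
\]
Fix bits $a_{-L},\dots,a_L$. Let $I_j$ be the indicator of
$\xi_{jd}=a_j$, and let $\varphi_j=\EXP{I_j\mid\mathcal P}$, which is
$f_{jd}$ or $1-f_{jd}$. Conditioning first on
$(\xi_t)_{t\le(j-1)d}$, we see that
\[
\left\|\EXP{I_{-L}\cdots I_j\mid\mathcal P}
-\varphi_j\,\EXP{I_{-L}\cdots I_{j-1}\mid\mathcal P}\right\|_1
\le\rho_d.
\]
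By induction, $\EXP{I_{-L}\cdots I_L\mid\mathcal P}$ differs from
$\varphi_{-L}\cdots\varphi_L$ by at most $2L\rho_d$ in this norm.
Summing over the choices of the $a_j$ for which $W_0\ne(0,0)$ gives
$\|\pi-u_0\|_1\to0$. The lemma follows from (\ref{eq:two}),
(\ref{eq:pi}) and the uniform continuity of $h$.
\end{proof}

The means $f_{jd}$ could still oscillate with a period comparable to
$L$. The next lemma excludes this for the small ones, if $d$ is
suitably chosen. For $1\le\ell<L$ put
\[
J_1=\{\ell-L+1,\dots,0\},\qquad J_2=\{1,\dots,\ell\},\qquad
J_3=\{\ell+1,\dots,L\}.
\]

\begin{lemma}\label{lem:flat}
Let $0<\gamma\le1$, $g_t=f_tI_{\{f_t\le\gamma\}}$ and
$G_r=\sum_{j\in J_r}g_{jd}$. There is a random variable $\Lambda\ge0$
such that for infinitely many $d$
\begin{equation}
\sum_{r=1}^3\EXP{\frac{\left(G_r-|J_r|\Lambda/L\right)^2}{1+\Lambda}}
\le3\gamma.\label{eq:flat}
\end{equation}
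\end{lemma}

\begin{proof}
Let $F_b$ be the conditional expectation of $g_0$ given the events
that are invariant under the shift by $b$ slots. By the mean ergodic
theorem, $N^{-1}\sum_{k=1}^Ng_{kb}\to F_b$ in mean square. If $a$
divides $b$, the corresponding $\sigma$-fields are nested, so
\[
\|F_b-F_a\|_2^2=\|F_b\|_2^2-\|F_a\|_2^2.
\]
Let $\zeta=\gamma/(4L^2)$, and choose $a$ with
$\|F_a\|_2^2\ge\sup_b\|F_b\|_2^2-\zeta^2$. Then
$\|F_b-F_a\|_2\le\zeta$ for every multiple $b$ of $a$. Put
\[
F=F_a,\qquad\Lambda=LF,\qquad w=\frac1{1+\Lambda}.
\]
These variables are invariant under the shift by $a$. So for $d=ka$
the left hand side of (\ref{eq:flat}) equals
\[
\sum_{r=1}^3\sum_{i,j\in J_r}
\EXP{w\,(g_0-F)\left(g_{|i-j|ka}-F\right)}.
\]
There are at most $2L$ terms with $i=j$, and each of them is
\[
\EXP{wg_0^2}-\EXP{wF^2}\le\gamma\,\EXP{wg_0}=\gamma\,\EXP{wF}
\le\gamma/L.
\]
There are at most $3L^2$ other terms. The average of such a term over
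$k=1,\dots,N$ tends to
\[
\EXP{w\,(g_0-F)\left(F_{|i-j|a}-F\right)}\le\zeta,
\]
where we used $|w(g_0-F)|\le1$. So the average of the left hand side
of (\ref{eq:flat}) tends to a limit that is at most
$2\gamma+3L^2\zeta<3\gamma$. Hence (\ref{eq:flat}) holds for
infinitely many $k$.
\end{proof}

\begin{lemma}\label{lem:rate}
If $L\ge L_0$, then every stationary binary process $\xi$ satisfies
\[
\inf_{d\ge1}\bar H(\xi^{(d)})\le
\left(\kappa+O\!\left((\log L)^{-1/7}\right)\right)\frac{\log L}L,
\]
with an absolute constant in $O(\cdot)$.
\end{lemma}

\begin{proof}
Let $\ell=\lceil L(\log L)^{-1/7}\rceil$, $\eta=\ell/L$ and
$\gamma=\eta^6$. We may assume that $\eta\le\frac14$. Take any $d$
satisfying (\ref{eq:flat}). We split $\EXP{h(u_0)}$ according to the
size of $f_0$.

\emph{Large means.} Consider the indices $j\in\{1,\dots,L\}$ with
$f_{jd}>\gamma$. The $i$th of them from the left has
$v^+_j\le(1-\gamma)^{i-1}$, and the $i$th from the right has
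$v^-_j\le(1-\gamma)^{i-1}$. Since $u_j\le v^+_j+v^-_j$ and
$h(x)\le2\sqrt x$, the sum of $h(u_j)$ over these indices is at most
\[
4\sum_{i\ge1}(1-\gamma)^{(i-1)/2}\le\frac8\gamma.
\]
By stationarity,
\begin{equation}
\EXP{h(u_0)I_{\{f_0>\gamma\}}}\le\frac8{\gamma L}
\le\frac{8(\log L)^{6/7}}L.\label{eq:large}
\end{equation}

\emph{Small means.} The function
$\Phi(x,y)=1-(1-\e^{-x})(1-\e^{-y})$ is nonincreasing in both
variables for $x,y\ge0$. It satisfies $\Phi\le1$ and
$x\Phi(x,x)\le\kappa$. For $j\in J_2$ the product $v^+_j$ contains all
the factors with index in $J_1$, and $v^-_j$ those with index in
$J_3$. Thus $v^+_j\le\e^{-G_1}$ and $v^-_j\le\e^{-G_3}$. Together with
(\ref{eq:two}) this gives
\begin{equation}
\sum_{j\in J_2}u_jI_{\{f_{jd}\le\gamma\}}
\le\min\left\{2,\ G_2\Phi(G_1,G_3)\right\}.\label{eq:window}
\end{equation}
By (\ref{eq:flat}) and Markov's inequality, with probability at least
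$1-3\gamma/\eta^4=1-3\eta^2$ we have
\[
\left|G_r-|J_r|\Lambda/L\right|\le\eta^2(1+\Lambda)\qquad(r=1,2,3).
\]
On this event
\[
G_2\le\eta\left((1+\eta)\Lambda+\eta\right),\qquad
G_1,G_3\ge x:=\max\{0,\ (1-2\eta)\Lambda-\eta\}.
\]
Since $\Lambda\le(x+\eta)/(1-2\eta)$, it follows that
\[
G_2\Phi(G_1,G_3)\le
\eta\left(\frac{1+\eta}{1-2\eta}\,(\kappa+\eta)+\eta\right)
=\eta\,(\kappa+O(\eta)).
\]
The complementary event contributes at most $6\eta^2$ to the
expectation of (\ref{eq:window}). Dividing by $\ell=\eta L$, we get
\[
\EXP{u_0I_{\{f_0\le\gamma\}}}\le\frac{\kappa+O(\eta)}L.
\]
Relative entropy is nonnegative, so for $0\le u\le1$
\[
h(u)\le u\log L-(1-u)\log\left(1-\tfrac1L\right)\le u\log L+\frac2L.
\]
Therefore
\begin{equation}
\EXP{h(u_0)I_{\{f_0\le\gamma\}}}\le
(\kappa+O(\eta))\frac{\log L}L+\frac2L.\label{eq:small}
\end{equation}
Insert (\ref{eq:large}) and (\ref{eq:small}) into Lemma
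\ref{lem:letter}, and let $d\to\infty$ through the values given by
Lemma \ref{lem:flat}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Take a code of length $n$ with at least $(1-\delta)\binom TM$ good
sets of size $M$, and let all users start in slot 0. For each
admissible $d$, different good sets must give different outputs, even
if the decoder knows $d$. So their Boolean sums form a separable
family $\mathcal F_n$ with
\[
n\ge\log|\mathcal F_n|\ge\log\left((1-\delta)\tbinom TM\right)
=(1+o(1))M\log T.
\]
In particular $n\to\infty$ as $T\to\infty$. By Lemmas \ref{lem:limit}
and \ref{lem:rate}, every limit point of $n^{-1}\log|\mathcal F_n|$ is
at most the bound in Lemma \ref{lem:rate}. Hence
\[
\limsup_{T\to\infty}\frac{M\log T}n\le
\left(\kappa+O\!\left((\log L)^{-1/7}\right)\right)\frac{\log L}L.
\qedhere
\]
\end{proof}

\section{Conclusions}

For a common unknown echo pattern, Theorems \ref{thm:upper} and
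\ref{thm:lower} determine the minimum length of a signature code to
first order as $T\to\infty$ and then $L\to\infty$, provided that a
fixed positive fraction of the active sets may fail, or $M=1$. To this
order, code words with independent bits are optimal and equally spaced
echoes are the worst. Identification by covering needs codes that are
longer by a factor of order at least $\log L$.

If each of $M\ge2$ users has its own pattern, Theorems \ref{thm:own}
and \ref{thm:lower} only place the constant between
$1/\kappa\approx1.63$ and $\e$. We do not know whether the factor
$\log L$ can be gained with zero error for $M=2$, and we have not
considered the cost of computing the predictors.

\end{document}
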